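# The Price of Simplicity: Limits of Penalized CMDPs for Zero-Shot Safe Sim-to-Real Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

SPiDR (As et al., 2025) obtains safe sim-to-real transfer by penalizing the cost and calling an ordinary solver for constrained Markov decision processes (CMDPs). We ask how much more reward a better reduction of this kind could retain. We allow any finite, fully observed CMDP that is built without knowledge of the task reward, with $q$ constraints and size $N$. On an explicit problem with $m$ simulators and $m^{O(\log m)}$ actions, every safe reduction retains, for some reward, only an $O((q+\log(Nm))/m)$ fraction of the safely attainable reward. For single-decision problems with a cost-free action, this rate is tight in $q$, and tight in $\log N$ up to a factor $\log\log\log N$ once $N$ is at least twice the number of actions. On a second problem, with $m$ uniformly randomized parameters, tuned SPiDR retains a prescribed constant fraction $\eta$. For some reward, no safe reduction with $q+\log N=o(m)$ improves on this by more than a factor that can be made arbitrarily close to one. Both problems are linear programs in which a safe policy earns the maximum possible reward.

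## 1 Introduction

A policy trained in simulation must respect its constraints on a system that it has never seen. When the real system may be any member of a family of simulators, this imposes one constraint for each member. Standard safe reinforcement learning (RL) pipelines handle one constraint, or a few.

As et al. (2025) bridge this difference with a reduction. Their algorithm, SPiDR, adds the disagreement among randomized simulators to the cost and passes the resulting CMDP to an existing solver. The penalty is computed from the dynamics alone, so one construction serves every task. They prove that a sufficiently large penalty ensures safety, and they point out that their theorem does not control the lost reward.

There are many ways in which one might try to recover this reward. One could use a sharper uncertainty estimate, add cost critics, shape the reward, or give the state a memory of the risks already taken. We analyze all of these together and show that, in the worst case, one extra constraint is worth about as much as one extra *bit* of memory.

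The obstacle is hedging. Actions that are individually sensitive to the unknown parameters can be safe when mixed, because they are sensitive to different parameters. A small CMDP cannot permit the well-hedged mixtures without also permitting mixtures that concentrate their risk.

**Our contribution.** We consider reductions to a finite, fully observed CMDP that does not depend on the task reward, with $q$ constraints and size $N$. The hard problems have one decision and $m^{O(\log m)}$ actions.

- We construct a problem with $m$ randomized parameters on which tuned SPiDR retains a fraction $\eta\in[1/m,1]$ of the optimum. Every safe reduction retains, for some reward, at most $(1+10\delta)\eta+O_\delta((q+\log(Nm))/m)$, where $\delta>0$ is an arbitrarily small constant (Theorem 4.4).
- For an ensemble of $m$ simulators, we show that no safe reduction can guarantee a fraction larger than $O((q+\log(Nm))/m)$ (Theorem 4.5).
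- For every single-decision problem with $m$ simulators and a cost-free action, and every $D\le m$, we attain a fraction $\Omega(D/m)$ with either $D$ constraints or $(O(\log 2D))^{2D}$ additional states and actions (Theorem 4.6).

## 2 Related Works

**Pessimism and state augmentation.** Uncertainty penalties are applied to rewards by Yu et al. (2020) and to costs by As et al. (2025). Sootla et al. (2022) add the remaining budget to the state, and McMahan (2025) uses rounded budgets to approximate constrained problems. Tangri and Calliess (2026) report experiments in which SPiDR stays safe but earns less reward than their method, which tests candidate policies before adopting them. Our lower bounds concern a whole class of zero-shot reductions and do not depend on the form of the penalty.

**Hardness of robust problems.** Kitamura et al. (2025) solve robust CMDPs directly through an epigraph formulation. Kitamura et al. (2026) prove NP-hardness for robust MDPs with rectangular transitions and a finite non-rectangular set of costs. In contrast, our instances are computationally easy. The loss comes from the reduction, and the bounds need no complexity assumption.

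**Monotone computation.** Jerrum and Snir (1982) prove exponential lower bounds for $(\max,+)$ circuits, and Jukna and Seiwert (2020) obtain such bounds for approximation. Hertrich and Stargalla (2026) prove lower bounds when scalar multiplication is also allowed, which is the closest circuit model to ours. Hertrich and Loho (2024) bound the size of monotone neural networks through extension complexity. That route cannot give our results, because our safe sets have small linear descriptions. That monotone linear programs can be stronger than monotone circuits is known from de Oliveira Oliveira and Pudlák (2019).

Our proof follows the gate-by-gate approximation method of Razborov (1985), extended to real gates by Pudlák (1997). See also Haken and Cook (1999), Garg et al. (2020) and Cavalar et al. (2025). We use convexity and the minimax theorem in place of a sunflower lemma. Our work differs in that it allows side constraints and obtains a nearly tight approximation factor as a function of both resources.

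## 3 Problem Setting

**Single-decision transfer.** At the initial state, the agent chooses an action $a$ from a finite set $\mathcal A$ and receives reward $r(a)\in[0,1]$. Simulator $\xi\in\Xi$ then moves to a state $y_\xi(a)\in[0,1]$, whose cost equals its value. The system next enters an absorbing state with no reward or cost. With discount $\gamma>0$, we write the budget as $\gamma d$, where $d>0$.

The real system is an unknown member of the family. A policy $u\in\Delta(\mathcal A)$ is therefore *safe* if
$$\langle y_\xi,u\rangle\le d\qquad\text{for all }\xi\in\Xi .$$
We write $\mathrm{OPT}(r)$ for the largest value of $\langle r,u\rangle$ over safe $u$. Placing the initial state at $2$ and the absorbing state at $-1$ makes all value functions $1$-Lipschitz. These problems thus meet the continuity and finite-discrepancy assumptions of the safety theorem of As et al. (2025).

**Reductions to CMDPs.** A reduction replaces this problem by an ordinary CMDP and deploys its solution.

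**Definition 3.1 (Surrogate).** A *surrogate with $q$ constraints and size $N$* is a finite, fully observed, episodic CMDP with the following properties.

1. Each terminal state is labeled by an action in $\mathcal A$.
2. It has a shaping reward and $q$ costs, which are arbitrary real functions of its states and actions, and budgets $b\in\mathbb R^q$.
3. The number of states, the number of actions, and the expected episode length from any state under any policy are all at most $N$.

The surrogate may depend arbitrarily on the simulators and on $d$, but not on $r$.

A surrogate policy $\pi$ has a label distribution $u(\pi)\in\Delta(\mathcal A)$, an expected total shaping reward $w(\pi)$, and expected total costs $c(\pi)\in\mathbb R^q$. Given $r$, the solver finds a maximizer of
$$h(r)\triangleq\max_\pi\ \big\{\langle r,u(\pi)\rangle+w(\pi)\ :\ c(\pi)\le b\big\},\tag{1}$$
and $u(\pi)$ is deployed. The surrogate is *safe* if, for every $r\in[0,1]^{\mathcal A}$, at least one maximizer has a safe $u(\pi)$.

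**Scope.** On a single-decision problem, the penalized CMDP of SPiDR is a surrogate with $q=1$ and $N=|\mathcal A|+1$. So is constraint tightening. The definition also allows altered dynamics, auxiliary decisions and penalties with finite memory. Some restriction on the use of $r$ is necessary, since otherwise a surrogate could simply store the optimal safe policy. Appendix A treats plain cost penalties that do depend on $r$.

## 4 Limits of Reductions for Safe Zero-Shot Sim-to-Real Transfer

### 4.1 Two Hard Problems

Fix $\delta\in(0,1/10]$ and $\varepsilon\in(0,1/2]$. Put $k=\lceil5\delta^{-2}\ln m\rceil$, and let $m\ge2$ be large enough that $k^2\le m$. Let $E$ be the set of ordered $k$-tuples of distinct elements of $[m]$, so that $|E|\ge m^k/2$. The action set is $\mathcal A=E\cup\{0\}$, where $0$ is an idle action. For $\xi\in[0,1]^m$, define
$$\varphi_\xi(a)=\frac1k\sum_{i\in a}\xi_i\quad(a\in E),\qquad \varphi_\xi(0)=0,\qquad\bar\xi=\frac1m\sum_{i=1}^m\xi_i .$$

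**The box problem.** Let $\Xi=[0,1]^m$ and $\eta\in[1/m,1]$, and set
$$y_\xi(a)=\tfrac12+\varepsilon\big(\varphi_\xi(a)-\bar\xi\big)\quad(a\in E),\qquad y_\xi(0)=\tfrac12,\qquad d=\tfrac12+\varepsilon\eta .$$

**The ensemble problem.** Let $\Xi=[m]$, and set
$$y_i(a)=\varepsilon\,\mathbf 1\{i\in a\}\quad(a\in E),\qquad y_i(0)=0,\qquad d=2\varepsilon k/m .$$

In both problems, any two simulators are within Wasserstein distance $2\varepsilon$. The ensemble problem has $m$ linear safety constraints. The box problem needs $m+1$ after adding $m$ nonnegative variables.

**The tasks.** Draw $m^3$ actions independently and uniformly from $E$, and let $R$ be the set of actions drawn. The task reward is $r_R=\delta\mathbf 1_R$. These actions usually hedge one another.

**Lemma 4.1.** With probability at least $1/2$, some policy supported on $R$ is safe in both problems. In that case $\mathrm{OPT}(r_R)=\delta=\max_a r_R(a)$.

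**SPiDR on the box problem.** Randomize $\xi$ uniformly over the box, and let the disagreement $\upsilon$ be the population variance of the next state. It equals $\upsilon_0=\varepsilon^2(1/k-1/m)/12$ for each $a\in E$ at the initial state, and it is zero elsewhere. With pessimism weight $\lambda$, the constraint of SPiDR is
$$\gamma/2+\lambda\upsilon_0\,u(E)\le\gamma(1/2+\varepsilon\eta).$$
For $\lambda=\gamma\varepsilon/\upsilon_0$, this reads $u(E)\le\eta$. Every such policy is safe, since $\varphi_\xi(a)-\bar\xi\le1$. We call this choice *tuned SPiDR*. It earns $\eta\delta$ on every task $r_R$.

### 4.2 What a Small CMDP Cannot Distinguish

A *monotone convex circuit* on $\mathbb R^E$ is a sequence of gates, the last of which is the output. Each gate is an input coordinate, a constant, or a convex and coordinatewise nondecreasing function of two earlier gates. Value iteration, viewed as a function of the terminal rewards, is such a circuit.

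We identify $\zeta\in\{0,1\}^m$ with a subset of $[m]$. Under $P_\beta$, its coordinates are independent Bernoulli$(\beta)$ variables.

**Lemma 4.2.** Let $F$ be computed by a monotone convex circuit with $G$ gates. Let $\beta\in(0,1/2]$, and let $Y\subseteq\{0,1\}^m$ be a nonempty set with
$$\beta m\ge C_0\ln\frac{Gm}{P_\beta(Y)},\qquad C_0\triangleq2000\,\delta^{-3}\ln(240/\delta).$$
Then, with probability at least $1-4/m$ over $R$,
$$F\big((1-3\delta)\mathbf 1_R\big)\le\max_{\zeta\in Y}F(\varphi_\zeta).$$

The reward $\varphi_\zeta$ pays the agent for concentrating its risk on the few parameters in $\zeta$. Lemma 4.2 says that a small dynamic program that does well on $R$ must also do well on such a reward. The set $Y$ may have exponentially small probability, and this lets us absorb the Lagrange multipliers of a CMDP.

**Lemma 4.3.** Consider a surrogate with $q$ constraints and size $N$, and suppose that
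$$\beta\triangleq4C_0\ln(1/\delta)\,\frac{q+\ln(Nm)}{m}\le\frac12 .$$
Suppose also that, for each $\zeta$ with $|\zeta|\le2\beta m$, some maximizer of (1) for the reward $\varphi_\zeta$ has $\langle\varphi_\zeta,u(\pi)\rangle\le\theta$. Then, with probability at least $1-4/m$ over $R$, every maximizer for $r_R$ satisfies
$$u(\pi)(R)\le\frac{\theta+\beta}{1-5\delta}.$$

### 4.3 Performance Limits

We now state our main results. The first shows that SPiDR cannot be appreciably improved on the box problem, however small $\eta$ is, unless $q+\ln(Nm)$ is at least of order $\eta m$.

**Theorem 4.4.** There is a constant $C_\delta$ such that the following holds. For every safe surrogate of the box problem with $q$ constraints and size $N$, there is a reward $r$ with $\mathrm{OPT}(r)=\max_ar(a)>0$ for which tuned SPiDR earns $\eta\,\mathrm{OPT}(r)$, while every maximizer of (1) satisfies
$$\langle r,u(\pi)\rangle\le\Big((1+10\delta)\,\eta+C_\delta\,\frac{q+\ln(Nm)}m\Big)\mathrm{OPT}(r).$$

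For example, take $\eta=0.01$, $\delta=0.001$ and $m$ large. A safe policy earns the full reward, and SPiDR earns 1% of it. Guaranteeing even 1.1% requires $\Omega(m)$ constraints or size $2^{\Omega(m)}$.

**Theorem 4.5.** Take $\delta=1/10$. There is a universal constant $C$ such that, for every safe surrogate of the ensemble problem with $q$ constraints and size $N$, there is a reward $r$ with $\mathrm{OPT}(r)=\max_ar(a)>0$ for which every maximizer of (1) satisfies
$$\langle r,u(\pi)\rangle\le C\,\frac{q+\ln(Nm)}m\,\mathrm{OPT}(r).$$

In particular, a surrogate with one constraint and size polynomial in $|\mathcal A|$ loses a factor $\Omega(m/\log^2m)$.

### 4.4 Matching Reductions

Either resource alone nearly attains the rate of Theorem 4.5.

**Theorem 4.6.** Consider any single-decision problem with $m$ simulators and an action $0$ that has zero cost in all of them. For each $D\in[m]$, there are surrogates with the following guarantees for every reward $r$. In both, all feasible policies are safe.

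1. With $q=D$ and $N=|\mathcal A|+1$, every maximizer earns at least $\mathrm{OPT}(r)/\lceil m/D\rceil$.
2. With $q=0$ and $N\le|\mathcal A|+(C\ln2D)^{2D}$, where $C$ is universal, every maximizer earns at least $\frac{D}{16m}\mathrm{OPT}(r)$.

On the ensemble problem with $N\ge2|\mathcal A|$, the best fraction $\rho$ that a safe surrogate can guarantee therefore satisfies, up to universal constants,
$$\min\Big\{1,\frac{q+\ln N/\ln\ln\ln N}{m}\Big\}\ \lesssim\ \rho\ \lesssim\ \min\Big\{1,\frac{q+\ln N}{m}\Big\}.$$
All proofs are in Appendix B.

## 5 Conclusions

We have bounded how much reward can be kept by reducing safe transfer to a reward-independent, fully observed CMDP. On the box problem, the variance penalty of SPiDR is essentially as good as any such reduction with $q+\log N=o(m)$, although it can be far from optimal. Improving on it there requires many constraints, exponential size, or a method outside this class. Methods that adapt the randomization to the task, and surrogates with hidden or adversarial transitions, are not covered by our bounds. Two questions remain open: removing the triple logarithm, and obtaining the same sharp rate with polynomially many actions.

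# Appendix

## A Task-Dependent Penalties

Without state augmentation, tuning the penalty to the task does not help.

**Example A.1.** In the box problem, maximize $\langle r_R,u\rangle$ over $\Delta(\mathcal A)$ subject to $q$ feasible linear constraints that may depend on $R$. If $(q+1)k<m$ and every maximizer is safe, then the optimal value is at most $\delta\eta/(1-(q+1)k/m)$.

*Proof.* Some maximizer $u$ is a vertex of the feasible set, so it uses at most $q+1$ actions. Let $\xi$ indicate the coordinates that occur in them. Then $\varphi_\xi=1$ on each non-idle action used, and $\bar\xi\le(q+1)k/m$. Safety gives $u(E)(1-(q+1)k/m)\le\eta$, and the reward is at most $\delta u(E)$. ∎

## B Proofs

### B.1 Preliminaries

We use three standard facts.

**(F1)** In a finite MDP with uniformly bounded expected episode length, the attainable vectors of expected total payoffs form a polytope. The optimal unconstrained values satisfy the Bellman equation and are attained by a stationary policy (Altman, 1999).

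**(F2)** If $Q$ is a product measure and $Q(Z)>0$, then
$$\sum_i\mathrm{KL}\big(Q(\cdot\mid Z)_i\,\big\|\,Q_i\big)\le\mathrm{KL}\big(Q(\cdot\mid Z)\,\big\|\,Q\big)=\ln\frac1{Q(Z)} .$$
For $p\le\beta$, the divergence of Bernoulli$(p)$ from Bernoulli$(\beta)$ is at least $(\beta-p)^2/(2\beta)$.

**(F3)** If $X$ is binomial with mean $\mu$ and $x\ge\mu$, then $\mathbb P(X\ge x)\le(e\mu/x)^x$.

### B.2 Proof of Lemma 4.1

Let $u$ be the empirical distribution of the $m^3$ draws, and put $x_i=u(\{a:i\in a\})/k$. Then $\sum_ix_i=1$, $\mathbb Ex_i=1/m$ and $\mathrm{Var}(x_i)\le1/(km^4)$. Hence
$$\mathbb E\sum_i(x_i-1/m)_+=\tfrac12\,\mathbb E\sum_i|x_i-1/m|\le\frac1{2m\sqrt k}.$$
By Markov's inequality, $\sum_i(x_i-1/m)_+\le1/m$ with probability at least $1/2$. On this event, the box problem has
$$\max_\xi\langle y_\xi,u\rangle=\tfrac12+\varepsilon\sum_i(x_i-1/m)_+\le d,$$
and the ensemble problem has $\langle y_i,u\rangle=\varepsilon kx_i\le2\varepsilon k/m=d$ for all $i$. ∎

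### B.3 Proof of Lemma 4.2

Write $P=P_\beta$. Let $F_g$ be the function computed at gate $g$, and let $f_g(\zeta)=F_g(\varphi_\zeta)$. Put
$$t=\lfloor\log_mG\rfloor+1,\qquad\kappa=e^{-\delta\beta m/120}.$$
Since $G<m^t\le Gm$, we have $tk\le6\delta^{-2}\ln(Gm)$. The hypothesis therefore gives
$$\frac{\delta\beta m}{240}>tk\ln\frac{240}\delta+\ln\frac{2G}{P(Y)} .\tag{2}$$
In particular, $tk\le m/2$ and $2^{-2tk}\ge\kappa$.

We will bound the value of each gate using at most $t$ actions of $R$. The objects built in Steps 1–3 do not depend on $R$.

**Step 1: Removing exceptional parameters.** We construct sets $Y=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_G$. For each gate $g$ and each $W\subseteq[m]$ with $|W|\le tk$, order the set $\{\zeta\in Y_{g-1}:\zeta\supseteq W\}$ by increasing $f_g$. Let $Z_{g,W}$ be its shortest initial segment of probability at least $\kappa\beta^{|W|}$, or the whole set if there is no such segment. Define
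$$Y_g=Y_{g-1}\setminus\bigcup_{|W|\le tk}Z_{g,W}.$$
By construction, if $W\subseteq\zeta\in Y_g$ and $|W|\le tk$, then
$$P(Z_{g,W})\ge\kappa\beta^{|W|}\qquad\text{and}\qquad f_g\le f_g(\zeta)\ \text{ on }Z_{g,W}.\tag{3}$$

A single $\zeta\supseteq W$ has probability at most $\beta^{|W|}(1-\beta)^{m/2}\le\kappa\beta^{|W|}$. Thus $P(Z_{g,W})\le2\kappa\beta^{|W|}$. With $z=\delta/240$, we have
$$\sum_{|W|\le tk}\beta^{|W|}\le z^{-tk}(1+z\beta)^m\le z^{-tk}e^{z\beta m}.$$
The total probability removed is therefore at most $2G(240/\delta)^{tk}e^{-\delta\beta m/240}$. By (2), this is less than $P(Y)$, so $Y_G\neq\emptyset$.

**Step 2: Bad actions.** A distribution $\nu$ on $\{0,1\}^m$ *loads* a set $S\subseteq E$ if $\mathbb E_{\zeta\sim\nu}\varphi_\zeta(a)\ge1-3\delta$ for all $a\in S$. Define
$$\Phi_g(S,Y')=\min\{\mathbb E_\nu f_g:\ \nu\in\Delta(Y')\text{ loads }S\},$$
with value $+\infty$ if no such $\nu$ exists.

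Fix $g$ and $T\subseteq E$ with $|T|\le t$. If $\Phi_g(T,Y_g)=\infty$, no action is called bad for $T$. Otherwise, fix a minimizer $\nu$. Let $I$ be the set of coordinates occurring in $T$, and let $\sigma$ be the law of $\zeta\cap I$ under $\nu$.

Given $W_0$ in the support of $\sigma$ and actions $a^1,\dots,a^j$ with $j\le2t$, define a *run* as follows. Start with $W=W_0$ and $Z=Z_{g,W_0}$, and read the coordinates of $a^1,\dots,a^j$ in order. On reading coordinate $i$:

- if $P(i\in\zeta\mid Z)<\beta/2$, skip it;
- otherwise, replace $W$ by $W\cup\{i\}$ and $Z$ by $\{\zeta\in Z:i\in\zeta\}$.

Every member of $Z$ always contains $W$. The ratio $P(Z)/\beta^{|W|}$ is initially at least $\kappa$ by (3), and each step decreases it by a factor of at most two. It therefore stays at least $2^{-2tk}\kappa\ge\kappa^2$.

Apply (F2) to $Q=P(\cdot\mid\zeta\supseteq W)$. Each coordinate that would currently be skipped lies outside $W$ and contributes at least $\beta/8$. At every moment, the number of such coordinates is thus at most
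$$\frac8\beta\ln\frac1{\kappa^2}=\frac{2\delta m}{15}\le\frac{\delta m}{e^2}.$$

Say that $a^j$ *fails* in the run if at least $\delta k$ of its coordinates are skipped. Fix $W_0$ and $a^1,\dots,a^{j-1}$. For a uniform tuple in $[m]^k$, the number of skipped coordinates is stochastically dominated by a Binomial$(k,\delta/e^2)$ variable. By (F3), the tuple fails with probability at most $e^{-\delta k}$. Since $|E|\ge m^k/2$, at most $2e^{-\delta k}|E|$ actions fail.

Call $a^j$ *bad*, given $g$, $T$ and $a^1,\dots,a^{j-1}$, if it fails with probability greater than $\delta$ over $W_0\sim\sigma$. By Markov's inequality,
$$\text{at most }(2/\delta)\,e^{-\delta k}\,|E|\text{ choices of }a^j\text{ are bad.}\tag{4}$$
A *block for $T$ at $g$* is a nonempty sequence of at most $2t$ actions, at least a $\delta$ fraction of which are bad.

**Step 3: Shrinking a set of actions.** Let $T\subseteq S\subseteq E$, with $|T|\le t$ and $|S|\le2t$. Suppose that no block for $T$ at $g$ consists of distinct elements of $S\setminus T$. We claim that
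$$\Phi_g(S,Y_{g-1})\le\Phi_g(T,Y_g).\tag{5}$$

We may assume that the right side is finite. Take $\sigma$ from Step 2, and consider the compact convex set
$$\mathcal C=\Big\{\sum_{W_0}\sigma(W_0)\,\nu_{W_0}\ :\ \nu_{W_0}\in\Delta(Z_{g,W_0})\Big\}\subseteq\Delta(Y_{g-1}).$$
Each member of $\mathcal C$ arises from the minimizer $\nu$ by replacing $\zeta$ with a random element of $Z_{g,\zeta\cap I}$. The replacement contains $\zeta\cap I$, so it does not decrease $\varphi_\zeta(a)$ for any $a\in T$. By (3), it does not increase $f_g$. Every member of $\mathcal C$ therefore loads $T$ and has $\mathbb Ef_g\le\Phi_g(T,Y_g)$.

It remains to find a member that also loads $S\setminus T$, which we may assume to be nonempty. Take any probability vector $\alpha$ on $S\setminus T$. List the actions as $a^1,\dots,a^j$, with weights $\alpha_1\ge\dots\ge\alpha_j$, and put $\alpha_{j+1}=0$. No prefix of this list is a block, so fewer than $\delta i$ of the first $i$ actions are bad. Summation by parts gives
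$$\sum_{i:\,a^i\text{ bad}}\alpha_i\le\sum_{i=1}^j(\alpha_i-\alpha_{i+1})\,\delta i=\delta .$$

For each $W_0$, perform the run on this list and choose a point of its final set $Z$. These choices define a member of $\mathcal C$. An action that does not fail has $\varphi_\zeta(a)\ge1-\delta$ at the chosen point. Hence an action that is not bad has $\mathbb E\varphi_\zeta(a)\ge(1-\delta)^2$, and
$$\sum_i\alpha_i\,\mathbb E\varphi_\zeta(a^i)\ge(1-\delta)^3\ge1-3\delta .$$
Such a member exists for every $\alpha$. By the minimax theorem, a single member of $\mathcal C$ loads $S\setminus T$. This proves (5).

**Step 4: A random task has no long chains.** A *chain at $g$* is a sequence of distinct actions cut into consecutive pieces, such that each piece is a block at $g$ for the set of all actions preceding it. That set must have size at most $t$.

Consider chains of length $\ell$. There are at most $2^\ell$ ways to cut the sequence, and at most $2^\ell$ ways to mark its bad positions, which number at least $\delta\ell$. Choosing the actions from left to right, (4) bounds the number of choices at each marked position. Any $\ell$ distinct actions all lie in $R$ with probability at most $(m^3/|E|)^\ell$. The probability that $R$ contains a chain of length $\ell$ at $g$ is therefore at most
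$$\Big(4m^3\,(2/\delta)^\delta\,e^{-\delta^2k}\Big)^\ell\le(8/m^2)^\ell\le m^{-\ell}.$$
We have $G\sum_{\ell>t}m^{-\ell}\le2/m$ and $\sum_{\ell\ge1}m^{-\ell}\le2/m$. Thus, with probability at least $1-4/m$:

- at every gate, each chain in $R$ has length at most $t$;
- at the output gate, $R$ contains no nonempty chain.

Fix such an $R$.

**Step 5: Induction over gates.** Put $x^\star=(1-3\delta)\mathbf 1_R$. We show that each gate $g$ has a set $T_g\subseteq R$ with $|T_g|\le t$ and
$$F_g(x^\star)\le\Phi_g(T_g,Y_g).\tag{6}$$

We first find $S\subseteq R$ with $|S|\le2t$ and $F_g(x^\star)\le\Phi_g(S,Y_{g-1})$. For a constant gate, take $S=\emptyset$. For the input gate of action $a$, take $S=\{a\}\cap R$, and use the definition of loading together with $\varphi_\zeta\ge0$.

Otherwise $F_g=\psi(F_{g'},F_{g''})$ with $\psi$ convex and nondecreasing, and we take $S=T_{g'}\cup T_{g''}$. Any $\nu\in\Delta(Y_{g-1})$ that loads $S$ is feasible in the minimization in (6) for both earlier gates. Jensen's inequality and monotonicity give
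$$\mathbb E_\nu f_g\ge\psi(\mathbb E_\nu f_{g'},\mathbb E_\nu f_{g''})\ge\psi\big(F_{g'}(x^\star),F_{g''}(x^\star)\big)=F_g(x^\star).$$

Now start with $T=\emptyset$. While some block for $T$ consists of distinct elements of $S\setminus T$, add its elements to $T$. The added blocks form a chain in $R$, so $|T|\le t$ throughout. When the process stops, (5) gives (6) with $T_g=T$.

At the output gate, the process stops with $T_G=\emptyset$. Since $\emptyset\ne Y_G\subseteq Y$, we conclude that
$$F(x^\star)\le\Phi_G(\emptyset,Y_G)=\min_{\zeta\in Y_G}F(\varphi_\zeta)\le\max_{\zeta\in Y}F(\varphi_\zeta).\qquad∎$$

### B.4 Proof of Lemma 4.3

We regard $x\in\mathbb R^E$ as a reward by setting $x(0)=0$. For $\omega\in\mathbb R^q_{\ge0}$, define
$$L(x,\omega)=\max_\pi\big\{\langle x,u(\pi)\rangle+w(\pi)-\langle\omega,c(\pi)-b\rangle\big\}.$$
This function is jointly convex and is nondecreasing in $x$. By (F1) and linear programming duality, $h(x)=\min_{\omega\ge0}L(x,\omega)$.

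**Step 1: One multiplier for many rewards.** Let $B=\{\zeta:|\zeta|\le2\beta m\}$. Markov's inequality gives $P_\beta(B)\ge1/2$. For $\zeta\in B$, the maximizer in the hypothesis is feasible, so it has $w(\pi)\le h(0)$. Therefore $h(\varphi_\zeta)\le h(0)+\theta$.

Choose $\omega_\zeta\ge0$ with $L(\varphi_\zeta,\omega_\zeta)=h(\varphi_\zeta)$, and let $\Omega$ be the convex hull of these finitely many points. Monotonicity and convexity give $L(0,\omega')\le h(0)+\theta$ for all $\omega'\in\Omega$. Joint convexity then yields
$$L\big((1-\delta)\varphi_\zeta,\omega\big)\le h(0)+\theta\qquad\text{for all }\omega\in(1-\delta)\omega_\zeta+\delta\Omega .\tag{7}$$

We now use the volume argument of Blum and Kalai (1999). Each set $(1-\delta)\omega_\zeta+\delta\Omega$ lies in $\Omega$ and occupies a fraction $\delta^{\dim\Omega}\ge\delta^q$ of its volume, measured in its affine hull. Averaging over a uniform $\omega\in\Omega$, we find a single $\omega$ and a set $Y\subseteq B$ with $P_\beta(Y)\ge\delta^q/2$ such that the inequality in (7) holds for all $\zeta\in Y$.

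**Step 2: A circuit for the Lagrangian.** Fix this $\omega$, and let $x\in[0,1]^E$. Consider the unconstrained MDP whose one-step payoff is the shaping reward minus the $\omega$-weighted costs. Its terminal payoff is $(1-\delta)x(a)$ at label $a$. Let $V_s(x)$ be its optimal value from state $s$, so that
$$V_s(0)\le V_s(x)\le V_s(0)+1 .$$

Run $Nm$ rounds of value iteration. Start the nonterminal states at the constants $V_s(0)$, and hold the terminal states at their payoffs. By monotonicity of the Bellman operator, the result is at most $V_s(x)$. Following an optimal stationary policy for $Nm$ steps shows that the result is at least
$$V_s(x)-\mathbb P(\text{episode length}>Nm)\ge V_s(x)-1/m .$$
Adding $\langle\omega,b\rangle$ to the computed initial value gives a function $F$ with
$$L\big((1-\delta)x,\omega\big)-1/m\le F(x)\le L\big((1-\delta)x,\omega\big).\tag{8}$$
Each round uses at most $2N^3$ binary maxima and affine combinations with nonnegative coefficients. Hence $F$ is computed by a monotone convex circuit with $G\le5N^4m$ gates.

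**Step 3: From values to policies.** We have
$$\ln\frac{Gm}{P_\beta(Y)}\le\ln(10N^4m^2)+q\ln(1/\delta)\le4\ln(1/\delta)\,\big(q+\ln(Nm)\big),$$
so Lemma 4.2 applies. Together with (7) and (8), it gives $F((1-3\delta)\mathbf 1_R)\le h(0)+\theta$ with probability at least $1-4/m$. Since $(1-\delta)(1-3\delta)\ge1-4\delta$ and $1/m\le\beta$, weak duality and (8) imply
$$h\big((1-4\delta)\mathbf 1_R\big)\le h(0)+\theta+\beta .$$
Let $\pi$ be any maximizer for $r_R=\delta\mathbf 1_R$. Evaluating it on the reward $(1-4\delta)\mathbf 1_R$ gives
$$h\big((1-4\delta)\mathbf 1_R\big)\ge h(r_R)+(1-5\delta)\,u(\pi)(R)\ge h(0)+(1-5\delta)\,u(\pi)(R).$$
The last two displays prove the lemma. ∎

### B.5 Proofs of Theorems 4.4 and 4.5

Define $\beta$ as in Lemma 4.3. We prove the bounds $(1+10\delta)\eta+6\beta$ for the box problem and $10\beta$ for the ensemble problem. If $\beta>1/2$, both exceed one, and any $R$ given by Lemma 4.1 suffices. Assume therefore that $\beta\le1/2$, and let $|\zeta|\le2\beta m$.

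In the box problem, a safe $u$ satisfies the constraint of simulator $\xi=\zeta$. Hence
$$\langle\varphi_\zeta,u\rangle\le\eta+\bar\zeta\,u(E)\le\eta+2\beta .$$
In the ensemble problem, a safe $u$ satisfies
$$\langle\varphi_\zeta,u\rangle=\frac1{\varepsilon k}\sum_{i\in\zeta}\langle y_i,u\rangle\le\frac{2|\zeta|}m\le4\beta .$$
Since $\varphi_\zeta\in[0,1]^{\mathcal A}$ and the surrogate is safe, Lemma 4.3 applies with $\theta=\eta+2\beta$ and $\theta=4\beta$, respectively.

As $4/m<1/2$, some $R$ satisfies the conclusions of both Lemma 4.1 and Lemma 4.3. For $r=r_R$, every maximizer then obeys
$$\frac{\langle r,u(\pi)\rangle}{\mathrm{OPT}(r)}=u(\pi)(R)\le\frac{\theta+\beta}{1-5\delta}.$$
The two bounds follow from $1/(1-5\delta)\le1+10\delta\le2$. The reward of tuned SPiDR was computed in Section 4.1. ∎

### B.6 Proof of Theorem 4.6

**Part 1.** Partition the simulators into $D$ groups of size at most $\lceil m/D\rceil$. Define $c(a)\in\mathbb R_{\ge0}^D$ by letting $c_j(a)$ be the sum of $y_i(a)/d$ over group $j$. The surrogate has one decision, with feasible set
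$$K=\Big\{u\in\Delta(\mathcal A):\sum_au(a)\,c(a)\le\mathbf 1\Big\}.$$
Costs are nonnegative, so every $u\in K$ is safe. Conversely, follow a safe policy with probability $1/\lceil m/D\rceil$ and play $0$ otherwise. The resulting policy lies in $K$, and it retains at least this fraction of the reward.

**Part 2.** We enforce the same $D$ constraints by storing rounded budgets in the state, in the spirit of McMahan (2025). Put $H=\lceil\log_24D\rceil$ and
$$\Gamma=\Big\{v\in\big(\tfrac1{2H}\mathbb Z_{\ge0}\big)^D:\|v\|_1\le2D\Big\},\qquad|\Gamma|\le\binom{4HD+D}{D}\le\big(e(4H+1)\big)^D .$$
The nonterminal states are pairs $(i,v)$ with $0\le i\le H$ and $v\in\Gamma$. The initial state is $(0,\mathbf 1)$.

- At a level $i<H$, the agent chooses $v',v''\in\Gamma$ with $(v'+v'')/2\le v$. A fair coin selects the next state, $(i+1,v')$ or $(i+1,v'')$.
- At level $H$, the agent chooses $a\in\mathcal A$. The terminal label is $a$ with probability $\max\{p\in[0,1]:p\,c(a)\le v\}$, and it is $0$ otherwise.

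This surrogate has the stated size. By backward induction, the expected cost vector of the label, starting from $(i,v)$, is at most $v$. Every policy therefore induces an element of $K$ and is safe.

Fix $r$, and let $u$ be a vertex of $K$ that maximizes $\langle r,u\rangle$. It uses at most $D+1$ actions. In the binary tree of coin outcomes, assign to each such action $a$
$$n_a=\big\lceil u(a)\,(\|c(a)\|_1+D)\big\rceil$$
leaves. This is possible because $\sum_an_a\le3D+1\le2^H$. Give each of these leaves the load $p_ac(a)$, where $p_a=2^Hu(a)/(8n_a)$. Give unused leaves the action $0$ and load zero. Since $2^H<8D$, we have $p_a\le1$ and $\|p_ac(a)\|_1\le D$. The average load over all leaves is $\frac18\sum_au(a)c(a)\le\frac18\mathbf 1$.

Define the budget of a leaf by rounding its load up to the grid. Define the budget of an internal node by rounding up the average of its children's budgets. In each coordinate, a budget exceeds the average load below it by at most
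$$\frac1{2H}+H\cdot\frac1{4H}\le\frac12 .$$
All budgets thus lie in $\Gamma$, and the budget of the root is at most $\mathbf 1$.

Following these budgets is a valid policy, and it outputs each $a$ with probability at least $n_ap_a/2^H=u(a)/8$. By Part 1, its reward is at least
$$\frac{\mathrm{OPT}(r)}{8\lceil m/D\rceil}\ge\frac D{16m}\,\mathrm{OPT}(r).\qquad∎$$
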